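# Cooperating with a Markovian Teammate by Auction: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the guarantee that Chakraborty and Stone stated for cooperation with a Markovian teammate: a near-optimal return after a number of steps governed by the relevant features, and safety with every other teammate. Our learner, "Bidding to Cooperate with a Markovian teammate" (BCM), auctions off each time step. One lemma shows that the return keeps up with the average price, and another shows that the price stays near the optimal return. The only outside result used is Ville's inequality. The sample complexity bound is slightly better than the original one, and the assumptions are weaker.

**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Ad hoc teamwork, Sample complexity, Auctions

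## 1. INTRODUCTION

An agent that joins an ad hoc team has to learn how its partner behaves while the two are already at work. Chakraborty and Stone [5] study this problem in a repeated cooperative game with action set $A$. The agent knows an ordered list of $n$ features of the history of play. A *Markovian* teammate responds only to features among the first $K$, and $K$ is unknown. The cost of learning should depend on the number $N_K$ of values of those $K$ features, which may be far smaller than $N_n$.

Their main result (Lemma 3.2 of [5], extended in Section 4 there) is a learner with two guarantees.

1. *Targeted optimality.* With a Markovian teammate and with probability at least $1-4\delta$, the return exceeds $U^*-5\epsilon$ after
$$O\Big(\frac{N_K n^3T^3}{\epsilon^7}\log\frac{nN_K|A|}{\delta}\log^2\frac1\delta\Big)\tag{1}$$
steps. Here $U^*$ is the optimal long-run return, and the input $T$ bounds the $\epsilon$-return mixing time of an optimal policy. If no suitable pair $(\epsilon,T)$ is known, the number of steps remains polynomial.
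2. *Safety.* With any teammate, the return is eventually close to or above the security value of the game.

We prove both guarantees. In the first, the probability improves to $1-2\delta$ and the bound to
$$O\Big(\frac{N_K\, n\,T^3}{\epsilon^7}\log\frac{N_K|A|}{\delta}\Big).\tag{2}$$
We also drop the assumption of [5] that suboptimal policies are separated from the optimum by a gap.

The argument of [5] estimates $n+1$ models, tests them against each other, runs RMax [3] in the selected one, and inserts forced exploration. Safety takes a further mechanism. Our proof needs no model estimates, model tests, simulation lemma or explore-or-exploit lemma, and safety follows from the same inequality as optimality.

The guarantees are proved for a new learner, BCM, in place of the algorithm LCM of [5]. Some change is unavoidable: the Appendix shows that LCM as printed does not satisfy (1) when $A$ is large.

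Section 2 fixes the setting. Section 3 contains the algorithm and the main proof, and Section 4 handles an unknown mixing time. Sections 5 and 6 discuss earlier work and open questions.

## 2. BACKGROUND AND CONCEPTS

Our agent $i$ and its teammate $j$ share a finite action set $A$ and a known utility $u:A^2\to[0,1]$. Let $x_t$ be the history of joint actions before step $t$. The initial history $x_1$ is arbitrary. At step $t$, agent $i$ plays $a_t$ and agent $j$ plays $b_t$, independently given $x_t$. The history becomes $x_{t+1}=x_t\cdot(a_t,b_t)$. We write $\mathbb E_t$ for expectation given $x_t$. The *return* is
$$R_t=\frac1t\sum_{\tau\le t}u(a_\tau,b_\tau).$$

The *security value* is $SV=\max_{\pi}\min_b\mathbb E_{a\sim\pi}u(a,b)$, where $\pi$ ranges over mixed actions. A maximizer is a *safety policy*.

The *features* $f_1,\dots,f_n$ are known functions of the history, each with finitely many values. Let $\phi_k(x)=(f_1(x),\dots,f_k(x))$, let $S_k$ be the range of $\phi_k$, and put $N_k=|S_k|$. In particular $N_0=1$.

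The teammate is *Markovian* if there is a set $F\subseteq\{f_1,\dots,f_K\}$ with two properties:

- the distribution of $b_t$ depends only on the current values of $F$;
- the next values of $F$ depend only on the current ones and on $(a_t,b_t)$.

Agent $i$ then faces a Markov Decision Process (MDP) whose states are the values of $F$. It knows neither $F$ nor $K$.

Each $s\in S_K$ determines a state of this MDP. Let $V_m(s)$ be the largest expected total payoff obtainable in $m$ steps from that state, with $V_0=0$. Our benchmark is
$$\rho_T=\min_{s\in S_K}V_T(s)/T .$$

Whenever we speak of $U^*$, we assume as in [5] that the MDP is unichain, so that its optimal long-run return $U^*$ does not depend on the start state. Let $T_\epsilon$ be the *$\epsilon$-return mixing time* [11] of an optimal policy. This is the least horizon from which on the policy's expected return is within $\epsilon$ of $U^*$, for every start state.

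**ASSUMPTION 1.** *The input $T$ satisfies $T\ge T_\epsilon$.*

This is the first half of Assumption 1 of [5]. We use only its immediate consequence $\rho_T\ge U^*-\epsilon$.

Finally, we recall *Ville's inequality* [19]. If $(M_t)$ is a nonnegative supermartingale with $M_0=1$, then $\Pr(\exists t: M_t\ge1/d)\le d$ for every $d>0$.

## 3. BCM

Section 3.1 describes the algorithm. Section 3.2 compares its return with the auction price, and Section 3.3 bounds the price from below.

### 3.1 High level idea behind BCM

The inputs are the features, an accuracy $\alpha\in(0,\frac12]$, a confidence parameter $\delta\in(0,1)$ and an integer $T\ge1$. Put
$$H=\frac T\alpha,\qquad \lambda=\frac{\alpha}{32H^2},\qquad G=\{\text{multiples of }\alpha/H\text{ in }[0,1]\},$$
and for $0\le k\le n$ put
$$\theta_k=\frac{\delta}{N_k|A|},\qquad t_k=\frac{(n+1)N_k|G|\ln(4/\theta_k)}{\lambda\alpha}.$$

A *bidder of size $k$* is a triple $\beta=(k,s,v)$ with $s\in S_k$ and $v\in G$. It stands for the claim that return $v$ is attainable when the first $k$ features read $s$. It holds an *account* $w(\beta,a)$ for each action $a$, and its *capital* is $W(\beta)=\sum_a w(\beta,a)$.

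In the *auction for step $t$ at history $x$*, the bidder $\beta=(k,s,v)$ bids $v$ provided that
$$\phi_k(x)=s,\qquad t\ge t_k,\qquad W(\beta)\ge\theta_k .$$
One more participant, the *house*, always bids $SV$. The highest bid wins and is called the *price*. Ties are broken by a fixed rule.

**Algorithm 1: BCM**

Set every account to $1/|A|$. Hold the auction for step 1 at $x_1$, with winner $\beta_1$ and price $p_1$. Then repeat the following for $t=1,2,\dots$

1. **Act.** If $\beta_t$ is the house, draw $a_t$ from the safety policy. Otherwise draw $a_t=a$ with probability $w(\beta_t,a)/W(\beta_t)$. Observe $b_t$.
2. **Quote.** For each $a\in A$, let $q_t(a)$ be the price of the auction for step $t+1$ at $x_t\cdot(a,b_t)$. The auction with $a=a_t$ is the real one. It determines $\beta_{t+1}$ and $p_{t+1}=q_t(a_t)$.
3. **Settle.** Define the *gain* of action $a$ by
$$g_t(a)=u(a,b_t)-p_t+H\big(q_t(a)-p_t\big).\tag{3}$$
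Unless $\beta_t$ is the house, multiply each account $w(\beta_t,a)$ by $1+\lambda g_t(a)$.

The winner thus profits from a payoff above its bid, and from handing over at a higher price. A bidder that promises too much runs out of capital. The delays $t_k$ keep the numerous bidders of large size out until their losses are affordable.

Note that $H\ge2$ and $|g_t(a)|\le H+1$, so every multiplier is at least $\frac12$. Note also that $x_t$ determines $\beta_t$, $p_t$ and the accounts at the start of step $t$.

We need one probabilistic fact, namely that small stakes on favorable bets rarely lead to ruin.

**Lemma 3.1.** *Let $X_t$ be determined by $x_{t+1}$, with $|X_t|\le4H$ and $\mathbb E_tX_t\ge\alpha$. Let $J$ be a set of steps such that $x_t$ determines whether $t\in J$, and let $0<d<1$. With probability at least $1-d$,*
$$\prod_{\tau\in J,\ \tau\le t}(1+\lambda X_\tau)>d\quad\text{for all }t.$$

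*Proof.* For $|y|\le\frac12$ we have $(1+y)^{-1}\le1-y+2y^2$. Hence
$$\mathbb E_t(1+\lambda X_t)^{-1}\le1-\lambda\alpha+32\lambda^2H^2=1 .$$
The reciprocal of the product is therefore a nonnegative supermartingale starting at 1. Apply Ville's inequality. ∎

### 3.2 Return analysis

The bidders can lose only a limited amount, so the team earns nearly what they promise.

**Lemma 3.2.** *With any teammate, with probability at least $1-\delta$,*
$$R_t>\frac1t\sum_{\tau\le t}p_\tau-3\alpha\quad\text{for all }t\ge t_0 .$$

*Proof.* If a bidder wins step $t$, let $\bar g_t$ be the average of $g_t(a)$ under the distribution from which $a_t$ is drawn. Settling then multiplies that bidder's capital by $1+\lambda\bar g_t$. If the house wins, let $\bar g_t=0$.

The capital of a bidder of size $k$ equals 1 before step $t_k$, and it never falls below $\theta_k/4$. Indeed, it changes at step $t$ only if the bidder won that step. It was then at least $\theta_k$ at the auction, and only the settlements of steps $t-1$ and $t$ have happened since. Using $y\ge\ln(1+y)$ and the definition of $t_k$, we get
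$$\lambda\sum_{\tau\le t}\bar g_\tau\ \ge\ \sum_\beta\ln W(\beta)\ \ge\ -\sum_{k:\,t_k\le t}N_k|G|\ln\frac4{\theta_k}\ \ge\ -\lambda\alpha t,\tag{4}$$
where the capitals are taken at the end of step $t$.

Let $X_t=g_t(a_t)-\bar g_t+\alpha$, so that $|X_t|\le2H+3\le4H$. If a bidder wins step $t$, then $\mathbb E_tX_t=\alpha$, because the function $g_t$ depends only on $(x_t,b_t)$ and $a_t$ is independent of $b_t$ given $x_t$. If the house wins, then $\mathbb E_tX_t\ge\alpha$, because $p_t=SV$, every price is at least $SV$, and $\mathbb E_tu(a_t,b_t)\ge SV$.

Apply Lemma 3.1 to all steps with $d=\delta$, and take logarithms. With probability at least $1-\delta$ we have $\lambda\sum_{\tau\le t}X_\tau>-\ln(1/\delta)$ for all $t$. The realized gains telescope, so together with (4) this gives
$$tR_t-\sum_{\tau\le t}p_\tau+H(p_{t+1}-p_1)=\sum_{\tau\le t}g_\tau(a_\tau)>-2\alpha t-\frac{\ln(1/\delta)}\lambda .$$
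The lemma follows because $p_{t+1}-p_1\le1$ and $H+\ln(1/\delta)/\lambda\le\ln(4/\delta)/\lambda\le\alpha t_0$. ∎

### 3.3 Price analysis

With a Markovian teammate, we find one high bidder for each $s\in S_K$ such that these bidders keep each other solvent.

**Lemma 3.3.** *With a Markovian teammate, with probability at least $1-\delta$, we have $p_t\ge\rho_T-4\alpha$ for all $t\ge t_K$.*

*Proof.* Write $\rho=\rho_T$. Prices are nonnegative, so we may assume $\rho\ge4\alpha$.

*Choosing the bidders.* For $s\in S_K$ let
$$h(s)=\max_{1\le m\le T}\big(V_m(s)-m\rho\big).$$
Clearly $h\le T$, and the term $m=T$ shows that $h\ge0$. Hence $h\ge V_m-m\rho$ for all $0\le m\le T$. For each $s$, pick a maximizing $m$, and let $\eta(s)$ be the first action of an optimal $m$-step policy from $s$.

Put $s_t=\phi_K(x_t)$ and $s'_t=\phi_K\big(x_t\cdot(\eta(s_t),b_t)\big)$. Take the $m$ picked for $s_t$. Since $h\ge V_{m-1}-(m-1)\rho$,
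$$\mathbb E_t\big[u(\eta(s_t),b_t)+h(s'_t)\big]\ge V_m(s_t)-(m-1)\rho=h(s_t)+\rho.\tag{5}$$

Let $v(s)$ be $\rho-3\alpha+h(s)/H$, rounded down to a multiple of $\alpha/H$. Then
$$\rho-4\alpha\le v(s)\le\rho-2\alpha,$$
so $v(s)\in G$. Call the bidders $B(s)=(K,s,v(s))$ *honest*. It suffices to show that with probability at least $1-\delta$ their capitals all stay at least $\theta_K$ forever. Then $B(s_t)$ bids for every step $t\ge t_K$, and $p_t\ge v(s_t)$.

*Keeping them solvent.* Define
$$X_t=u(\eta(s_t),b_t)-v(s_t)+H\big(v(s'_t)-v(s_t)\big),$$
so that $|X_t|\le H+1$. The last term is at least $h(s'_t)-h(s_t)-\alpha$, so (5) gives
$$\mathbb E_tX_t\ge\rho-\alpha-v(s_t)\ge\alpha .$$
Let $J_s$ be the set of steps won by $B(s)$. By Lemma 3.1 and a union bound, with probability at least $1-\delta$,
$$\prod_{\tau\in J_s,\ \tau\le t}(1+\lambda X_\tau)>\frac{\delta}{N_K}\quad\text{for all }s\in S_K\text{ and all }t.\tag{6}$$

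Assume (6). Suppose that some honest capital falls below $\theta_K$, and that this first happens to $B(s)$, in the settlement of step $t$. Consider any $\tau\in J_s$ with $\tau\le t$. Then $\tau\ge t_K$, $s_\tau=s$ and $p_\tau=v(s)$. When $q_\tau(\eta(s))$ was quoted, $B(s'_\tau)$ still had capital at least $\theta_K$, and so it bid. Thus $q_\tau(\eta(s))\ge v(s'_\tau)$, which means $g_\tau(\eta(s))\ge X_\tau$. At the end of step $t$ we therefore have
$$W(B(s))\ \ge\ w(B(s),\eta(s))\ \ge\ \frac1{|A|}\prod_{\tau\in J_s,\ \tau\le t}(1+\lambda X_\tau)\ >\ \theta_K,$$
a contradiction. ∎

The main result combines the two lemmas.

**Theorem 3.4.** *(a) With a Markovian teammate, with probability at least $1-2\delta$, BCM has $R_t>\rho_T-8\alpha$ for all $t\ge t_K/\alpha$. Moreover,*
$$\frac{t_K}\alpha\le\frac{64(n+1)N_KT^3}{\alpha^7}\ln\frac{4N_K|A|}\delta.\tag{7}$$
*In particular, let $0<\epsilon<1$ and $\alpha=\epsilon/2$, and let Assumption 1 hold. Then with the same probability the return exceeds $U^*-5\epsilon$ at every time after a number of steps given by (2).*

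*(b) With any teammate, with probability at least $1-\delta$, BCM has $R_t>SV-3\alpha$ for all $t\ge t_0$.*

*Proof.* (a) If $t\ge t_K/\alpha$, then at most $\alpha t$ steps precede $t_K$. By Lemma 3.3 the average price is at least $\rho_T-5\alpha$, and Lemma 3.2 gives the bound on $R_t$. Inequality (7) follows from $|G|\le2T/\alpha^2$ and $1/\lambda=32T^2/\alpha^3$. The last claim follows from $\rho_T\ge U^*-\epsilon$.

(b) Every price is at least $SV$. Apply Lemma 3.2. ∎

BCM is also cheap to run. A step inspects at most $(n+1)|A||G|$ bidders, whatever the sizes $N_k$, and only bidders that have won need to be stored.

## 4. REMOVING DEPENDENCE ON ASSUMPTION 1

As in [3, 5, 11], we restart with growing guesses. For $r=2,3,\dots$, *run $r$* executes a fresh copy of BCM for $r^{12}$ steps, with $\alpha=1/r$, $T=r$ and confidence parameter $\delta/r^2$. Features are always evaluated on the whole history. The only inputs are now $\delta$ and the features. Put
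$$c_k=64(n+1)N_k\ln(4N_k|A|/\delta).$$

**Theorem 4.1.** *There is an absolute constant $C$ such that the restarted algorithm satisfies the following for every $0<\epsilon<1$.*

*(a) With a Markovian teammate, let $I=\max\{T_\epsilon,c_K,8/\epsilon\}$. With probability at least $1-2\delta$, we have $R_t\ge U^*-4\epsilon$ for all $t\ge CI^{13}/\epsilon$.*

*(b) With any teammate, let $I=\max\{c_0,8/\epsilon\}$. With probability at least $1-\delta$, we have $R_t\ge SV-4\epsilon$ for all $t\ge CI^{13}/\epsilon$. Also $\mathbb E R_t\ge SV-5\epsilon$ for all such $t$.*

*Proof of (a).* Since $r^2\le4^{r-1}$, the right side of (7) for run $r$ is at most $c_Kr^{11}$. For $r\ge I$ this is at most the length of the run. Apply Theorem 3.4(a) to each such run, conditionally on the history before it. Except with probability $\sum_{r\ge2}2\delta/r^2<2\delta$, every completed run $r\ge I$ has return above
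$$\rho_r-8/r\ge U^*-2\epsilon .$$

It remains to count the other steps up to time $t$. The runs $r<I$ contain at most $I^{13}$ steps. Run $r$ starts at time $\Omega(r^{13})$, so the unfinished run contains $O(t^{12/13})$ steps. For $t\ge CI^{13}/\epsilon$ and $C$ large enough, each count is at most $\epsilon t$. Payoffs lie in $[0,1]$, so these steps cost at most another $2\epsilon$. ∎

### Achieving safety

No compensation phase is needed, because the house bids in every run.

*Proof of (b).* By the same estimate with $k=0$, each run $r\ge I$ lasts at least as long as its value of $t_0$. By Theorem 3.4(b), all these runs have return above $SV-3/r\ge SV-2\epsilon$, except with probability
$$\sum_{r\ge I}\delta/r^2\le\delta/(I-1)\le\delta\epsilon .$$
Counting steps as in (a) gives the first claim. The exceptional event lowers the expectation by at most $\epsilon$, which gives the second. ∎

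## 5. RELATED WORK

The problem and its two goals are due to Chakraborty and Stone [5], who also treated memory-bounded agents [6]. The proofs of their two lemmas are deferred in [5] to a supplement. Their auxiliary Lemma 3.1, which says that LCM selects an accurate model of size at most $K$, has no counterpart here. BCM selects no model, and inequality (4) pays for the bidders of every size.

The closest alternative route is to select a state representation in average-reward reinforcement learning. Maillard, Munos and Ryabko [12], Maillard et al. [13] and Ortner et al. [16] discard representations that earn too little. Masoumian and Wright [14] use regret balancing and apply it to opponents with unknown memory. These works give good regret rates, of order $\sqrt t$ in [13, 14, 16]. Each adds a selection argument to the analysis of UCRL2 [10] or one of its successors, whereas our proof has no base learner to analyze. Their bounds are polynomial in $|A|$, involve the diameter or the bias span, and do not address safety. As stated, they do not yield (1).

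The ingredients of BCM have a long history.

- **The payments.** Crediting an auction's winner with the next winning bid is Holland's bucket brigade [9], developed in Baum's Hayek machine [2]. Equation (3) is that rule with bids scaled by $H+1$ and discount factor $H/(H+1)$. Chang et al. [7] study the equilibria of such economies, and Qi et al. [17] study the credit they assign.
- **The two lemmas.** The nearest proof we know is that of Oesterheld, Demski and Conitzer [15]. They auction myopic decisions among hypotheses with limited allowances. The agent earns what is promised on average, and a hypothesis that keeps its promises holds the promise level up. Lemmas 3.2 and 3.3 follow this division. In our setting actions affect the future, so the honest bidders must sustain one another.
- **The induction.** The first-failure argument in Lemma 3.3 is a form of the optimism induction used for Q-learning [18]. Wei et al. [20] and Dong, Van Roy and Zhou [8] combine optimism with discounting to obtain average-reward guarantees.
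- **The accounts.** The multiplicative update is the Prod rule of Cesa-Bianchi, Mansour and Stoltz [4], and it gives the logarithmic dependence on $|A|$. Running such a learner at each state is also the idea of V-learning [1].

Our contribution is to combine these ideas so that one auction handles exploration, the unknown $K$ and safety, with a short finite-time proof.

## 6. CONCLUSION AND FUTURE WORK

We proved targeted optimality and safety from two properties of an auction: the bidders cannot lose much in total, and the honest bidders are unlikely ever to go bankrupt. We did not optimize the exponents, particularly in Section 4. It would be interesting to know whether an equally short argument gives an $\epsilon^{-2}$ rate, or a bound linear in $N_K$ when the mixing time is unknown.

## APPENDIX

We show that LCM, as printed in [5], does not satisfy (1). None of the proofs above depends on this. The difficulty is that LCM compares distributions in the maximum norm, in which two spread-out distributions are close even if their supports are disjoint.

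**The game.** Let $A=\{0,1\}\times\{0,1\}\times\{1,\dots,M\}$, and call the three coordinates *move*, *announcement* and *label*. The payoff is 1 if the two moves agree, and 0 otherwise. The teammate plays the move it last announced (initially 0), and draws a new announcement and label independently and uniformly. The only feature is its last announcement. Thus $n=K=1$, the MDP is unichain, and $U^*=1$.

Take $\epsilon=\delta=1/100$ and $T=200$. An optimal policy earns 1 at every step. A suboptimal deterministic stationary policy earns at most $\frac12$ in expectation at every step after the first. Hence both parts of Assumption 1 of [5] hold.

**LCM ignores the feature.** LCM freezes each estimate of size $k$ after $m_k=O(\log M)$ samples (Equations 1 and 7 of [5]). It selects the model of size 0 unless some frozen estimate of size 1 differs from the one of size 0 by at least $\sigma_0$ in the maximum norm. Equation 6 of [5] gives $\sigma_0\ge m_0^{-1/2}+m_1^{-1/2}$.

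With probability tending to 1 as $M\to\infty$, no label repeats within any of the three frozen samples. The differences are then at most $\max(1/m_0,1/m_1)<\sigma_0$, so the model of size 0 is selected forever.

**The return.** In that event, 96 of every 97 planning iterations follow a plan for a one-state MDP. Such a plan ignores the announcements made during the iteration, so each of its steps after the first has expected payoff $\frac12$. For $t\ge10^4$, the remaining steps make up at most a fraction $0.04$ of the first $t$.

For large $M$ it follows that $\mathbb ER_t\le0.6$ for all $t\ge10^4$. By Markov's inequality,
$$\Pr(R_t>U^*-5\epsilon)\le0.6/0.95<1-4\delta .$$
This holds whatever fixed constants are hidden in $m_k$ and in (1). The example needs a large action set, and it says nothing against LCM when $|A|$ is bounded.
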